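# Dual Approximation of the Generalized Assignment Problem with Minimum Quantities for an Arbitrary Number of Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized assignment problem in which every opened bin must be filled to at least a given minimum quantity. Krumke and Thielen gave a dual approximation algorithm under two assumptions: the number of bins is fixed, and each minimum quantity is at least $\delta>1$ times the largest item size in its bin. We remove both assumptions at the cost of a constant factor in the profit, a loss that is unavoidable unless $\mathsf P=\mathsf{NP}$. For all $\beta>1$ and $\epsilon>0$, we obtain in polynomial time the approximation ratio $3+\frac1{\beta-1}+\epsilon$, with all capacities respected and the minimum quantities violated by at most a factor $\beta$.

Under the size assumption, and for an arbitrary number of bins, we determine the trade-off between profit and violation up to a constant in the exponent. If both kinds of bounds may be violated by a factor $\beta$, the best fraction of the optimal profit obtainable in polynomial time is $1-\exp(-\Theta(\min\{\delta,\beta-1\}))$, unless $\mathsf P=\mathsf{NP}$. For $\beta\to1$ and $\delta(\beta-1)\to\infty$, we also determine the leading constant: this fraction is $(2+o(1))(\beta-1)$. All our algorithms are deterministic.

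*Keywords:* assignment problems, minimum quantities, dual approximation, hardness of approximation

## 1. Introduction

In the generalized assignment problem (GAP), items with bin-dependent sizes and profits are packed into bins of limited capacity so as to maximize the total profit. In many applications, a bin can only be used if it is sufficiently full: a furnace needs a minimum load, and a seminar needs a minimum number of participants. Krumke and Thielen [1] modeled this requirement as follows, where $\mathbb N$ includes zero.

**Definition 1 (GAP with Minimum Quantities (GAP-MQ)).**

INSTANCE: Items $i=1,\dots,n$ and bins $j=1,\dots,m$, sizes $s_{i,j}\in\mathbb N$, profits $p_{i,j}\in\mathbb N$, and, for each bin $j$, a minimum quantity $q_j\in\mathbb N$ and a capacity $B_j\in\mathbb N$ with $q_j\le B_j$.

TASK: Find pairwise disjoint item sets $A_1,\dots,A_m$ that maximize $\sum_jp_j(A_j)$, subject to $q_j\le s_j(A_j)\le B_j$ whenever $A_j\neq\emptyset$.

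Here, $p_j(A)=\sum_{i\in A}p_{i,j}$ and $s_j(A)=\sum_{i\in A}s_{i,j}$. We write $\mathsf{OPT}$ for the optimal profit. Any tuple of disjoint sets $A_j$ is a *packing*. Bin $j$ is *opened* if $A_j\ne\emptyset$, and its *load* is $s_j(A_j)$.

Finding a feasible packing of positive profit is NP-hard already for one bin [1], so the constraints have to be relaxed. A packing is *$(\lambda,\mu)$-feasible* if the load of every opened bin $j$ lies in $[\lambda q_j,\mu B_j]$, where $\mu=\infty$ means that the capacities are ignored. An *$(\alpha,\beta)$-approximation algorithm* returns a $(1/\beta,\beta)$-feasible packing of profit at least $\mathsf{OPT}/\alpha$. An instance is *$\delta$-small* if $q_j\ge\delta s_{i,j}$ for all $i,j$. All parameters of our algorithms are assumed to be rational.

### 1.1. Previous Work

The closest result to ours is the main theorem of Krumke and Thielen [1, Theorem 12]. For $\delta$-small instances with $\delta>1$, it provides a $(1-\frac1\delta,1+\frac1\delta)$-feasible packing of profit at least $\mathsf{OPT}$. Their algorithm solves a linear program for each of the $2^m$ sets of bins and then adapts the rounding of Shmoys and Tardos [2]. It is therefore stated for fixed $m$. We are not aware of an earlier polynomial time dual approximation with constant factors for general GAP-MQ when $m$ is part of the input.

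For the classical GAP, Fleischer et al. [3] gave approximation algorithms based on linear programming and on local search. For a fixed number of bins, dynamic programming achieves the optimal profit if the capacities are enlarged by a factor $1+\epsilon$ (cf. [4]).

GAP-MQ with unit sizes was studied by Bender et al. [5]. Bar-Noy and Rabanca [6] obtained a $1-1/e$ fraction of the optimum for this case, together with a matching hardness result based on maximum coverage. Arulselvan et al. [7] considered unit sizes with forbidden item-bin pairs and obtained the ratio $\max_jB_j+1$.

Two other problems are related. In generalized bin covering (cf. [8]), sizes do not depend on the bin, and profits are attached to the bins. In bicriteria set packing, Davies et al. [9] showed that, if $k$ of the given sets partition the ground set, one can find $(1-\epsilon)k$ sets that become disjoint when each keeps an $\Omega(\epsilon^2)$ fraction of its elements.

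### 1.2. Our Contribution

Table 1 gives an overview of our results for an arbitrary number of bins.

For unrestricted instances, we give a $(3+\frac1{\beta-1}+\epsilon,\beta)$-approximation algorithm that never exceeds a capacity (Theorem 6).

Our main result, Theorem 10, concerns $\delta$-small instances with $\delta\ge1$. Let $\kappa=\min\{\delta,\beta-1\}$. With violation factor $\beta$, a $1-e^{-\kappa/100}$ fraction of $\mathsf{OPT}$ can be obtained in polynomial time, whereas obtaining a $1-e^{-2\kappa}$ fraction is NP-hard. In particular, the guarantee of [1] does not extend to arbitrary $m$ for any constant violation factor, unless $\mathsf P=\mathsf{NP}$. For polynomially bounded profits, the full profit $\mathsf{OPT}$ becomes attainable once $\delta$ and $\beta$ are sufficiently large multiples of $\log n$, and this order is necessary for both parameters (Corollaries 3 and 11).

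For small violations and sufficiently small items, a third algorithm matches our hardness bound including the leading constant (Corollary 15).

| instances | feasibility | attainable fraction of $\mathsf{OPT}$ | NP-hard fraction |
|---|---|---|---|
| all | $(1/\beta,1)$ | $\big(3+\frac1{\beta-1}+\epsilon\big)^{-1}$ | $\min\{1-\frac1e+\epsilon,\ 2(1-\frac1\beta)\}$ |
| $\delta$-small | $(1/\beta,\beta)$ | $1-e^{-\kappa/100}$ | $1-e^{-2\kappa}$ |
| $\delta$-small, $\beta\to1$, $\delta(\beta-1)\to\infty$ | $(1/\beta,1+1/\delta)$ | $(2-o(1))(1-\frac1\beta)$ | $2(1-\frac1\beta)$ |

Table 1: Results for an arbitrary number of bins. The hardness results hold even if the capacities are ignored.

For completeness, Section 6 shows by a standard method that, for fixed $m$, the violation in [1] can be reduced to $1\pm\epsilon$ without any size assumption.

## 2. Limits of Dual Approximation

In this section, we bound the profit that can be guaranteed for given $\beta$ and $\delta$. We use the following form of Feige's theorem on maximum coverage [10, 11], as stated in [12, Section 2].

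**Theorem 1 ([10, 11]).** *Fix $c_0,\eta>0$. Given an integer $k$ and a family of equally large subsets of a set $U$, it is NP-hard to distinguish the following cases.*

- *Yes: $k$ of the sets partition $U$.*
- *No: for every $l\le c_0k$, any $l$ sets cover at most $(1-(1-1/k)^l+\eta)|U|$ elements.*

We may assume that the sets have size $|U|/k$. Instances with bounded $k$ can be solved by enumeration, so we may also assume that the bound in the no-case is at most $(1-e^{-l/k}+2\eta)|U|$.

For $\beta>1$, let $\rho=\rho(\beta)$ be the unique positive solution of $\rho=1-e^{-\beta\rho}$. Since $\beta\rho=-\ln(1-\rho)>2\rho/(2-\rho)$, we have

$$\rho(\beta)<2(1-1/\beta)\qquad\text{and hence}\qquad\rho(\beta)<1-e^{-2(\beta-1)}.\tag{1}$$

**Theorem 2.** *Fix $\beta>1$, $\delta\ge1$, and $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm finds, for every $\delta$-small instance, a $(1/\beta,\infty)$-feasible packing of profit at least*

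$$\big(\min\{1-e^{-\lceil\delta\rceil},\ \rho(\beta)\}+\epsilon\big)\cdot\mathsf{OPT}.$$

*This holds even if all sizes and profits are in $\{0,1\}$.*

*Proof.* Let $d=\lceil\delta\rceil$ and $c_0=\max\{d,\beta\}$. We give one reduction for each term of the minimum. Both create one bin per set, and both produce $\delta$-small instances.

The first reduction limits the number of opened bins by means of dummy items, as in [6]. Let $q_j=B_j=d$. Each element of $U$ is an item of size zero. Its profit is one in the bins whose sets contain it and zero elsewhere. There are also $dk$ dummy items with size one and profit zero in every bin.

In the yes-case, $\mathsf{OPT}=|U|$. In a $(1/\beta,\infty)$-feasible packing, each opened bin contains at least $\max\{1,d/\beta\}$ dummy items. Hence at most $k\min\{d,\beta\}$ bins are opened. In the no-case, the profit is therefore at most $(1-e^{-d}+2\eta)|U|$, and it suffices to take $2\eta<\epsilon$.

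In the second reduction, each element gives rise to $d$ items. They have size and profit one in the bins whose sets contain the element, and size and profit zero elsewhere. Let $q_j=B_j=d|U|/k$. In the yes-case, $\mathsf{OPT}=d|U|$.

Consider a $(1/\beta,\infty)$-feasible packing with $l$ opened bins and profit $\xi d|U|$. Its profit equals its total load, so $l/k\le\beta\xi\le\beta$. In the no-case, it follows that

$$\xi-1+e^{-\beta\xi}\le2\eta.$$

The left-hand side is strictly convex in $\xi$ and vanishes at $0$ and $\rho$. Thus it is positive and increasing for $\xi>\rho$. If $2\eta$ is smaller than its value at $\rho+\epsilon$, then $\xi<\rho+\epsilon$. □

The first reduction also shows what is needed to obtain the full profit.

**Corollary 3.** *There is a constant $c>0$ such that, unless $\mathsf P=\mathsf{NP}$, neither of the following can be computed in polynomial time for all large $n$, even for profits in $\{0,1\}$:*

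1. *for $(\sqrt n/2)$-small instances, a $(1/(c\ln n),\infty)$-feasible packing of profit at least $\mathsf{OPT}$;*
2. *for $(c\ln n)$-small instances, a packing of profit at least $\mathsf{OPT}$ that is $(\lambda,\infty)$-feasible for some $\lambda>0$.*

*Proof.* For some $c_1>0$, approximating set cover within $c_1\ln|U|$ is NP-hard [13]. Let $c=c_1/4$. Apply the first reduction to a set cover instance for every $k\le|U|$, with $d=|U|$ in case 1 and $d=\lceil3c\ln|U|\rceil$ in case 2. For large $|U|$, we have $n\le2|U|^2\le|U|^3$, so the instances are as small as required. When $k$ is the size of a minimum cover, $\mathsf{OPT}=|U|$. The opened bins then form a cover with at most $c_1k\ln|U|$ sets in both cases. □

## 3. GAP-MQ with Arbitrary Item Sizes

In this section, we present a local search algorithm for unrestricted instances. As in the local search of [3], each step repacks one bin according to item prices. The new difficulty is that taking an item away from a bin may force that bin to close. We therefore use a potential in which the profit of a bin decreases gradually to zero as its load approaches $q_j/\beta$.

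Fix $\beta>1$ and $\epsilon\in(0,1]$, and let

$$g=1-\frac1\beta,\qquad\eta=\frac{\epsilon g^2}{18},\qquad\tau=\frac{1-\eta}{g-\eta}.$$

We may assume $\mathsf{OPT}>0$. By trying at most $nm$ values, we may also assume that we know the largest profit $M$ earned by a single item in some optimal packing. We replace each $p_{i,j}$ by $\min\{p_{i,j},M\}$, which preserves $\mathsf{OPT}$. Now $M\le\mathsf{OPT}$, and every packing has profit at most $nM$. Let $\Delta=\eta M/m$.

Let $\psi$ be zero on $[0,1/\beta]$, one on $[1-\eta,\infty)$, and linear in between. Define

$$\phi_j(A)=p_j(A)\,\psi\big(s_j(A)/q_j\big),$$

where the second factor is one if $q_j=0$. The *potential* of a packing is $\sum_j\phi_j(A_j)$. Unpacked items have price $u_i=0$, and an item $i\in A_j$ has price

$$u_i=p_{i,j}+\tau\,p_j(A_j)\,\frac{s_{i,j}}{s_j(A_j)},$$

where the second term is zero if $s_j(A_j)=0$. The prices sum to at most $1+\tau$ times the profit of the packing.

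**Lemma 4.** *For every $R\subseteq A_j$, we have $\phi_j(A_j)-\phi_j(A_j\setminus R)\le u(R)$.*

*Proof.* If $q_j=0$ or $s_j(A_j)=0$, the second factor of $\phi_j$ does not change, and the claim is clear. Otherwise, let $z=s_j(A_j)/q_j$ and $\sigma=s_j(R)/s_j(A_j)$, and put $\bar z=\min\{z,1-\eta\}$. Since $\psi$ is nondecreasing with slope at most $1/(g-\eta)$,

$$\psi(z)-\psi((1-\sigma)z)\le\psi(\bar z)-\psi((1-\sigma)\bar z)\le\tau\sigma.$$

Hence

$$\begin{aligned}\phi_j(A_j)-\phi_j(A_j\setminus R)&=p_j(R)\,\psi((1-\sigma)z)+p_j(A_j)\big(\psi(z)-\psi((1-\sigma)z)\big)\\&\le p_j(R)+\tau\sigma p_j(A_j)=u(R).\qquad\square\end{aligned}$$

To repack a bin, we use a variant of the usual dynamic program for the knapsack problem.

**Lemma 5.** *Let $j$ be a bin and $v_i=p_{i,j}-u_i$. Let $\mathcal O$ be the family of item sets $O$ with $q_j\le s_j(O)\le B_j$. In time polynomial in the input length and $1/\eta$, we can either conclude that $\mathcal O=\emptyset$ or find a set $C$ with*

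$$(1-\eta)q_j\le s_j(C)\le B_j\qquad\text{and}\qquad v(C)\ge v(O)-\Delta\ \text{ for all }O\in\mathcal O.$$

*Proof.* Suppose that $q_j>0$, and let

$$\hat v_i=\lfloor nv_i/\Delta\rfloor,\qquad\hat s_i=\lfloor ns_{i,j}/(\eta q_j)\rfloor,\qquad K=\lceil(1-\eta)n/\eta\rceil.$$

For every item set $C$,

$$s_j(C)\ge q_j\ \Longrightarrow\ \hat s(C)\ge K\ \Longrightarrow\ s_j(C)\ge(1-\eta)q_j.\tag{2}$$

Call $(\min\{K,\hat s(C)\},\hat v(C))$ the state of $C$. Since $|v_i|\le(1+\tau)nM$, there are polynomially many states. Processing the items one at a time, we compute a set of minimum true size for each reachable state.

Among the stored sets with first coordinate $K$ and size at most $B_j$, we return one that maximizes $\hat v$. By (2), the set stored for the state of any $O\in\mathcal O$ is a candidate. Rounding the values loses at most $\Delta$. If $q_j=0$, we omit the first coordinate. □

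**Algorithm 1 (Local Search).**

Step 1: *Start with the empty packing.*

Step 2: *Compute the prices and apply Lemma 5 to every bin. If no bin $j$ yields a set $C$ with $p_j(C)-u(C)\ge p_j(A_j)+\Delta$, stop.*

Step 3: *For such a pair, remove the items of $C$ from the other bins and set $A_j:=C$. Empty every bin $k$ with $\phi_k(A_k)=0$, and return to Step 2.*

**Theorem 6.** *For every instance of GAP-MQ, every $\beta>1$, and every $\epsilon\in(0,1]$, a $(1/\beta,1)$-feasible packing of profit at least*

$$\frac{\mathsf{OPT}}{3+\frac1{\beta-1}+\epsilon}$$

*can be computed in time polynomial in the input length, $1/\epsilon$, and $\beta/(\beta-1)$.*

*Proof.* The set $C$ in Step 3 satisfies $\phi_j(C)=p_j(C)$. By Lemma 4, the step increases the potential by at least $p_j(C)-p_j(A_j)-u(C)\ge\Delta$. Thus Step 3 is executed at most $nM/\Delta=nm/\eta$ times. No capacity is ever exceeded. Every opened bin of the final packing has positive potential and, hence, load at least $q_j/\beta$.

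Let $\mathsf{ALG}$ be the final profit, and let $(O_1,\dots,O_m)$ be an optimal packing. Lemma 5 and the stopping condition give

$$p_j(O_j)\le u(O_j)+p_j(A_j)+2\Delta$$

whenever $O_j\neq\emptyset$, and this is trivial otherwise. Summing over $j$ yields $\mathsf{OPT}\le(2+\tau)\mathsf{ALG}+2\eta\,\mathsf{OPT}$. Finally, $\tau\le1/g+2\eta/g^2$ and $2+\tau\le4/g$, so

$$\frac{2+\tau}{1-2\eta}\le(2+\tau)(1+4\eta)\le2+\frac1g+\frac{18\eta}{g^2}=3+\frac1{\beta-1}+\epsilon.\qquad\square$$

**Corollary 7.** *For every $\epsilon>0$, GAP-MQ has a polynomial time $(4+\epsilon,2)$-approximation algorithm that respects all capacities.*

## 4. GAP-MQ with Small Items

In this section, we show that the loss in profit decreases exponentially as $\beta$ and $\delta$ grow. We use the linear program

$$\begin{aligned}\max\quad&\sum_{i,j}p_{i,j}x_{i,j}\\\text{s.t.}\quad&\sum_jx_{i,j}\le1&&\forall\,i,\\&q_jy_j\le\sum_is_{i,j}x_{i,j}\le B_jy_j&&\forall\,j,\\&0\le x_{i,j}\le y_j\le1&&\forall\,i,j.\end{aligned}$$

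Its optimal value $\mathsf{LP}$ is at least $\mathsf{OPT}$, and we may assume that it is positive. Fix an optimal solution $(x,y)$ and discard the bins with $y_j=0$. Let

$$a_{i,j}=x_{i,j}/y_j\in[0,1],\qquad\sigma_j=\sum_is_{i,j}a_{i,j}\in[q_j,B_j],\qquad P_j=\sum_ip_{i,j}a_{i,j}.$$

Then $\sum_jy_jP_j=\mathsf{LP}$. We think of $a_{i,j}$ as the amount of item $i$ that bin $j$ requests when it is opened.

Given weights $w_{i,j}\ge0$ with $\sum_iw_{i,j}\le1$, we measure the interference of bin $k$ with bin $j$ by $D_{j,k}=\sum_iw_{i,j}a_{i,k}$. The item constraints imply

$$0\le D_{j,k}\le1\qquad\text{and}\qquad\sum_kD_{j,k}y_k\le1.\tag{3}$$

A *fractional packing* is a matrix $z\ge0$ with $\sum_jz_{i,j}\le1$ for all $i$. Its profit and loads are defined linearly, and a bin is opened if it receives a positive amount of some item. The next lemma is the rounding result of [1, 2] in the form that we need. We include a short proof.

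**Lemma 8.** *In a $\delta$-small instance, a $(\lambda,\mu)$-feasible fractional packing $z$ can be turned in polynomial time into a $(\lambda-1/\delta,\mu+1/\delta)$-feasible packing of at least the same profit.*

*Proof.* For each bin $j$, order the items by nonincreasing size. Consider the polytope of fractional packings $\bar z$ such that, for each $j$ and each prefix $T$ of its order, $\sum_{i\in T}\bar z_{i,j}$ lies between the floor and the ceiling of $\sum_{i\in T}z_{i,j}$. The constraints come from two laminar families, so their matrix is totally unimodular (cf. [14]). The polytope contains $z$. Thus a vertex $\bar z$ of maximum profit is a packing whose profit is at least that of $z$.

Empty bins remain empty. All prefix sums change by at most one. By summation by parts, the load of bin $j$ therefore changes by at most $\max_is_{i,j}\le q_j/\delta\le B_j/\delta$. □

The central statement of this section is the following.

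**Theorem 9.** *Let $t\ge2$ be an integer and $\gamma\in(0,1/2]$. For every $\delta$-small instance, a packing that is*

$$\Big(\frac{\gamma(1-\gamma)}t-\frac1\delta,\ \frac1{1-\gamma}+\frac1\delta\Big)\text{-feasible}$$

*and has profit at least $(1-3e^{-\gamma t})\mathsf{LP}$ can be computed in time polynomial in the input length and $t$.*

Together with Theorems 2 and 6, it gives our main result.

**Theorem 10.** *Fix $\beta>1$ and $\delta\ge1$, and let $\kappa=\min\{\delta,\beta-1\}$. For $\delta$-small instances with an arbitrary number of bins, the following hold.*

1. *A $(1/\beta,\min\{\beta,3\})$-feasible packing of profit at least $(1-e^{-\kappa/100})\mathsf{OPT}$ can be computed in polynomial time.*
2. *Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm always finds a $(1/\beta,\infty)$-feasible packing of profit at least $(1-e^{-2\kappa})\mathsf{OPT}$.*

*Proof.* If $\kappa\le32$, apply Theorem 6 with $\epsilon=1/16$. The fraction of $\mathsf{OPT}$ obtained is at least

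$$\frac{\kappa}{49\kappa/16+1}\ge\frac{\kappa}{99}\ge1-e^{-\kappa/100}.$$

If $\kappa>32$, apply Theorem 9 with $\gamma=1/2$ and $t=\lfloor\kappa/8\rfloor$. Then $\frac1{4t}-\frac1\delta\ge\frac1\kappa\ge\frac1\beta$ and $2+\frac1\delta\le3\le\beta$. Moreover, $3e^{-t/2}\le5e^{-\kappa/16}\le e^{-\kappa/100}$.

The second claim follows from Theorem 2, from (1), and from $\lceil\delta\rceil<2\delta$. □

We also recover the full profit once the parameters are logarithmic. Let $p_{\max}=\max_{i,j}p_{i,j}\ge1$.

**Corollary 11.** *For every $\epsilon\in(0,1]$, there is $\beta=O(\epsilon^{-2}\log(2np_{\max}))$ such that, for $\beta$-small instances, a $(1/\beta,1+\epsilon)$-feasible packing of profit at least $\mathsf{OPT}$ can be computed in polynomial time.*

*Proof.* Apply Theorem 9 with $\gamma=\epsilon/3$, $t=\lceil\ln(4np_{\max})/\gamma\rceil$, and $\delta=\beta=4t/\gamma$. The packing is $(1/\beta,1+3\gamma)$-feasible. Since $\mathsf{LP}\le np_{\max}$, its profit is at least $\mathsf{LP}-3/4$. This profit is an integer, so it is at least $\mathsf{OPT}$. □

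We now prepare the proof of Theorem 9. The idea is to open bins up to $t$ times as often as the linear program suggests. Each opened bin first receives a small reserve that secures its load, and the rest of each item goes to the bins where it is most profitable. Let

$$\mu=\frac1{1-\gamma},\qquad\theta=\frac\gamma t,\qquad r_j=\min\{1,ty_j\},\qquad J=\{j:r_j=1\}.$$

We use the weights $w_{i,j}=s_{i,j}a_{i,j}/\sigma_j$, with $w_{i,j}=0$ if $\sigma_j=0$. For each item, fix an order of the bins by nonincreasing profit.

**Algorithm 2 (Constructing a Fractional Packing from $Y\in\{0,1\}^m$).**

Step 1: *Let $L_i=\sum_ja_{i,j}Y_j$. Give bin $j$ the amount $a_{i,j}Y_j\min\{\theta,1/L_i\}$ of each item $i$, where $1/0=\infty$.*

Step 2: *For each item $i$, go through the bins in its order. Raise the amount in bin $j$ to $\mu a_{i,j}Y_j$, and stop when the item is used up.*

Step 3: *Empty every bin $j$ with $\sum_{k\ne j}D_{j,k}Y_k>3t$.*

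We choose $Y$ with a pessimistic estimator in the sense of Raghavan [15]. For a nonempty prefix $H$ of the order of item $i$, let $\Delta_{i,H}\ge0$ be the profit of $i$ in the last bin of $H$ minus its profit in the next bin. The latter is taken to be zero if there is no next bin. The profit of any fractional packing $z$ equals

$$\sum_{i,H}\Delta_{i,H}\sum_{j\in H}z_{i,j}.\tag{4}$$

Write $c^+=\max\{c,0\}$ and $d_{i,H}=\sum_{j\in H\cap J}x_{i,j}$. Define

$$G_{i,H}(Y)=1-(1-\mu d_{i,H})^+\prod_{j\in H\setminus J}(1-a_{i,j}Y_j),\qquad V_{i,H}(Y)=\theta\sum_{j\notin H}a_{i,j}Y_j,$$

$$F(Y)=\sum_{i,H}\Delta_{i,H}\,G_{i,H}(Y)\big(1-V_{i,H}(Y)\big)-\mu\,8^{-t}\sum_jP_jY_j\prod_{k\ne j}(1+D_{j,k}Y_k).$$

Since $G_{i,H}$ and $V_{i,H}$ depend on disjoint sets of variables, $F$ is multilinear.

**Lemma 12.** *Let $Y\in\{0,1\}^m$ with $Y_j=1$ for all $j\in J$. Then Algorithm 2 returns a $(\theta(1-\gamma),\mu)$-feasible fractional packing of profit at least $F(Y)$.*

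*Proof.* No item is used more than once in total, and the load of bin $j$ is at most $\mu\sigma_j\le\mu B_j$. Consider a bin $j$ with $q_j>0$ that is opened after Step 3. It satisfies

$$\sum_iw_{i,j}L_i=\sum_kD_{j,k}Y_k\le3t+1\le4t.$$

We have $\min\{\theta,1/L\}\ge\theta-\theta^2L/4$ for all $L\ge0$, because $(1-\theta L/2)^2\ge0$. Hence Step 1 alone gives bin $j$ the load

$$\sigma_j\sum_iw_{i,j}\min\{\theta,1/L_i\}\ge\sigma_j(\theta-\theta^2t)\ge\theta(1-\gamma)q_j.$$

For the profit, fix $i$ and $H$ and omit these indices from $G$, $V$, and $d$. Since $1-\prod_l(1-c_l)\le\sum_lc_l$ for $c_l\in[0,1]$, we have $0\le G\le1$ and

$$G\le\mu d+\sum_{j\in H\setminus J}a_{i,j}Y_j\le\mu\sum_{j\in H}a_{i,j}Y_j.$$

Let $Z\ge0$ be the amount of item $i$ in the bins of $H$ after Step 2. If every $j\in H$ holds $\mu a_{i,j}Y_j$, then $Z\ge G$. Otherwise, the item is used up, and the bins outside $H$ hold only their amounts from Step 1. In that case, $Z\ge(1-V)^+$. Either way, $Z\ge G(1-V)$. By (4), the profit after Step 2 is at least the first sum in $F(Y)$.

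Emptying bin $j$ in Step 3 costs at most $\mu P_jY_j$. Since $1+c\ge2^c$ on $[0,1]$, an emptied bin satisfies $\prod_{k\ne j}(1+D_{j,k}Y_k)\ge8^t$. Thus the subtracted term in $F(Y)$ covers the loss. □

**Lemma 13.** *We have $F(r)\ge(1-3e^{-\gamma t})\mathsf{LP}$.*

*Proof.* Fix $i$ and $H$, and let $d=d_{i,H}$ and $h=\sum_{j\in H}x_{i,j}\in[d,1]$. We have $a_{i,j}r_j\le tx_{i,j}$ for all $j$, with equality for $j\notin J$. Therefore $V_{i,H}(r)\le\gamma(1-h)$, and $G_{i,H}(r)(1-V_{i,H}(r))\ge f(h)$, where

$$f(u)=\big(1-(1-\mu d)^+e^{-t(u-d)}\big)(1-\gamma+\gamma u).$$

We claim that $f(u)\ge(1-e^{-\gamma t})u$ on $[d,1]$. If $\mu d\ge1$, then $f(u)=1-\gamma+\gamma u\ge u$. Otherwise, $d<1-\gamma$, and

$$f''(u)=(1-\mu d)\,t\,e^{-t(u-d)}\big(2\gamma-t(1-\gamma+\gamma u)\big)\le0,$$

because $2\gamma\le1\le t(1-\gamma)$. So $f$ is concave, and it suffices to check the endpoints:

$$f(d)=\mu d(1-\gamma+\gamma d)\ge d,\qquad f(1)\ge1-e^{-t(1-d)}\ge1-e^{-\gamma t}.$$

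This proves the claim. By (4) applied to $x$, the first sum in $F(r)$ is at least $(1-e^{-\gamma t})\mathsf{LP}$.

By (3), $\prod_{k\ne j}(1+D_{j,k}r_k)\le e^t$. As $\mu\le2$ and $r_j\le ty_j$, the subtracted term is at most $2t(e/8)^t\mathsf{LP}$. Since $t\le e^{t/2}$ and $e^2<8$, this is at most $2e^{-t/2}\mathsf{LP}\le2e^{-\gamma t}\mathsf{LP}$. □

*Proof of Theorem 9.* Start from $r$. Set its fractional coordinates to zero or one in turn, each time choosing the value for which $F$ is larger. Since $F$ is multilinear, its value never decreases, and each evaluation takes polynomial time. The resulting vector $Y$ satisfies $Y_j=1$ for $j\in J$ and $F(Y)\ge F(r)$. Run Algorithm 2 on $Y$ and round its output by Lemma 8. Lemmas 12 and 13 give the claimed bounds. □

## 5. GAP-MQ with Small Items and Small Violations

In this section, we show that the bound $2(1-1/\beta)$ from Theorem 2 and (1) is asymptotically attained. The capacities are violated by the same factor as in [1].

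**Theorem 14.** *Let $0<\eta<1/5$ and $0<\epsilon\le\eta^2$. For every $\delta$-small instance, a $(1-\epsilon-1/\delta,\ 1+1/\delta)$-feasible packing of profit at least $2\epsilon(1-5\eta)\mathsf{LP}$ can be computed in time polynomial in the input length and $1/\epsilon$.*

Taking $\epsilon=1-1/\beta-1/\delta$ and $\eta\in[\sqrt\epsilon,2\sqrt\epsilon]$, and using Theorem 2 and (1), we obtain the following.

**Corollary 15.** *Let $\beta\to1$ and $\delta(\beta-1)\to\infty$. For $\delta$-small instances, a $(1/\beta,1+1/\delta)$-feasible packing of profit at least $(2-o(1))(1-1/\beta)\mathsf{OPT}$ can be computed in polynomial time. Guaranteeing $2(1-1/\beta)\mathsf{OPT}$ is NP-hard, even if the capacities are ignored.*

For the proof of Theorem 14, we keep $x$, $y$, $a$, $\sigma$, and $P$ from Section 4, but use weights that account for both size and profit:

$$w_{i,j}=a_{i,j}c_{i,j},\qquad c_{i,j}=(1-\eta)\frac{s_{i,j}}{\sigma_j}+\eta\frac{p_{i,j}}{P_j}.$$

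A term with denominator zero is omitted. We define $D$ from these weights, so (3) still holds.

We will partition copies of the bins into classes with little interference. The recoloring argument goes back to Lovász [16]. Its combination with a Perron vector, which symmetrizes a directed relation, comes from work on majority colorings of digraphs [17] (see also [18]). The additional ingredient is a rule for sharing contested items, given in Lemma 17, which yields the optimal constant.

**Lemma 16.** *We can compute in polynomial time numbers $\pi_j\ge1$ with $\sum_jy_j\pi_j\le2m/\eta$ such that the symmetric matrix $W_{j,k}=\pi_jD_{j,k}+\pi_kD_{k,j}$ satisfies*

$$\sum_kW_{j,k}y_k\le(2+\eta)\pi_j\qquad\text{for all }j.$$

*Proof.* By (3), the nonnegative matrix $Q_{k,j}=D_{k,j}y_j$ has row sums at most one. Hence the linear system $\nu=y+\nu Q/(1+\eta)$ for a row vector $\nu$ has the unique solution $\nu=y\sum_{l\ge0}(Q/(1+\eta))^l$. It satisfies $\nu\ge y$ and $\sum_j\nu_j\le m(1+\eta)/\eta$.

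Let $\pi_j=\nu_j/y_j$. Dividing the $j$th equation by $y_j$ gives $\sum_ky_k\pi_kD_{k,j}\le(1+\eta)\pi_j$. Adding $\pi_j\sum_kD_{j,k}y_k\le\pi_j$ proves the claim. □

**Lemma 17.** *For every set $S$ of bins, we can compute in polynomial time numbers $f_{i,j}\in[0,1]$ such that the amounts $a_{i,j}f_{i,j}$, $j\in S$, form a fractional packing and*

$$\sum_iw_{i,j}(1-f_{i,j})\le\frac1{4\pi_j}\sum_{k\in S\setminus\{j\}}W_{j,k}\qquad\text{for all }j\in S.$$

*Proof.* Let $b_{i,j}=\pi_jc_{i,j}$. Let $\omega_{i,j,k}=b_{i,k}/(b_{i,j}+b_{i,k})$, with value $1/2$ if the denominator vanishes. Define

$$f_{i,j}=\prod_{k\in S\setminus\{j\}}(1-a_{i,k}\omega_{i,j,k}).$$

To check the constraint for item $i$, consider the following experiment, in which all choices are independent. Each bin $j\in S$ requests the item with probability $a_{i,j}$. Each pair $\{j,k\}$ plays one match, which $k$ wins with probability $\omega_{i,j,k}$. Then $a_{i,j}f_{i,j}$ is the probability that $j$ requests the item and beats every other requesting bin. These events are disjoint, so $\sum_{j\in S}a_{i,j}f_{i,j}\le1$.

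Next, $1-f_{i,j}\le\sum_{k\in S\setminus\{j\}}a_{i,k}\omega_{i,j,k}$ and $b_{i,j}\omega_{i,j,k}\le(b_{i,j}+b_{i,k})/4$. Since $\pi_jw_{i,j}=a_{i,j}b_{i,j}$, we obtain

$$\pi_j\sum_iw_{i,j}(1-f_{i,j})\le\frac14\sum_{k\in S\setminus\{j\}}\sum_ia_{i,j}a_{i,k}(b_{i,j}+b_{i,k})=\frac14\sum_{k\in S\setminus\{j\}}W_{j,k}.\qquad\square$$

*Proof of Theorem 14.* Let

$$\ell=(1-\eta)\epsilon,\qquad N=\lceil m/\eta\rceil,\qquad R=\Big\lceil\frac{(1+\eta)N}{2\ell}\Big\rceil.$$

Create $\lfloor Ny_j\rfloor$ copies of each bin $j$. Color the copies with $N+R$ colors so that copies of the same bin have different colors. A pair consisting of a copy of $j$ and a copy of $k$ has weight $W_{j,k}$. The *conflict* of a copy is the total weight of the monochromatic pairs containing it.

Suppose that a copy of $j$ has conflict larger than $(2+2\eta)N\pi_j/R$. At least $R$ colors contain no copy of $j$. By Lemma 16, the pairs containing our copy have total weight at most $(2+\eta)N\pi_j$. So one of these colors would give it conflict at most $(2+\eta)N\pi_j/R$, and we move it there.

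Each move reduces the total weight of the monochromatic pairs by at least $\eta N/R$. Initially, this weight is at most $(2+\eta)N^2\sum_jy_j\pi_j\le6N^2m/\eta$. Thus, after polynomially many moves, every copy of every bin $j$ has conflict at most $(2+2\eta)N\pi_j/R$.

Regard each color class as a set of bins, and let $S$ be a class that maximizes $\sum_{j\in S}P_j$. We have $P_j\le\mathsf{LP}$ for each $j$, since opening only bin $j$ with the amounts $a_{i,j}$ is feasible for the linear program. Hence $\sum_j\lfloor Ny_j\rfloor P_j\ge(N-m)\mathsf{LP}\ge(1-\eta)N\,\mathsf{LP}$. Moreover, $4\ell\le4(1-\eta)\eta^2\le\eta$ gives

$$\frac{N+R}N\le2+\frac{1+\eta}{2\ell}\le\frac{1+2\eta}{2\ell}.$$

Averaging over the colors therefore shows that

$$\sum_{j\in S}P_j\ge\frac{2\epsilon(1-\eta)^2}{1+2\eta}\,\mathsf{LP}.$$

Apply Lemma 17 to $S$. For every $j\in S$,

$$\sum_iw_{i,j}(1-f_{i,j})\le\frac{(1+\eta)N}{2R}\le\ell.$$

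By the definition of $w$, bin $j$ loses at most a fraction $\ell/(1-\eta)=\epsilon$ of $\sigma_j$ and at most a fraction $\ell/\eta\le\eta$ of $P_j$. The fractional packing is therefore $(1-\epsilon,1)$-feasible, and its profit is at least

$$\frac{2\epsilon(1-\eta)^3}{1+2\eta}\,\mathsf{LP}\ge2\epsilon(1-5\eta)\,\mathsf{LP}.$$

Lemma 8 completes the proof. □

## 6. GAP-MQ with Few Bins

We finally return to the case of fixed $m$. The following is a routine combination of dynamic programming, as in [1], with the rounding of sizes used for GAP (cf. [4]).

**Proposition 18.** *For every instance of GAP-MQ and every $\epsilon\in(0,1)$, a $(1-\epsilon,1+\epsilon)$-feasible packing of profit at least $\mathsf{OPT}$ can be computed in time $(2n/\epsilon)^{O(m)}$ times a polynomial in the input length.*

*Proof.* Enumerate the set $S$ of opened bins, and forbid all pairs with $s_{i,j}>B_j$. Each bin $j\in S$ gets two counters:

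- The first is $\min\{K,\hat s(A_j)\}$ from the proof of Lemma 5, with $\eta=\epsilon$. It is omitted if $q_j=0$.
- The second is $\sum_{i\in A_j}\lfloor ns_{i,j}/(\epsilon B_j)\rfloor$, which we require to be at most $n/\epsilon$. It is omitted if $B_j=0$.

Process the items one at a time, keeping a most profitable packing for each vector of counters. Return the best final packing whose first counters all equal $K$. By (2), an optimal packing meets these conditions for the correct $S$. Conversely, if a packing meets them, each bin $j\in S$ has load at least $(1-\epsilon)q_j$ by (2), and at most $(n/\epsilon+n)\epsilon B_j/n=(1+\epsilon)B_j$. □

## 7. Future Research

The constants $1/100$ and $2$ in Theorem 10 are far apart, and we have not tried to optimize the first. For very small items and $\beta\to\infty$, it would be interesting to know whether the loss in profit can be reduced to $e^{-(1-o(1))\beta}$, which would match Theorem 2. We also do not know whether an exponentially small loss is possible without violating the capacities. For unrestricted sizes and $\beta=2$, our results leave a gap between the hardness bound $e/(e-1)$ and the approximation ratio $4+\epsilon$.
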